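# Chasing Convex Functions at a Logarithmic Price for Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex function chasing in $\mathbb R^d$, where an online learner pays a convex loss in each round plus the Euclidean distance it moves. For losses with condition number $\kappa$, the known horizon-free competitive ratios are either linear in $d$ or polynomial in $\kappa$. Once $\kappa\ge d^3$, they locate the optimal ratio only between $\sqrt d$ and $d$. We close this gap up to a factor $\sqrt{\log d}$. A parameter-free variant of the functional Steiner point is shown to be $O(\min\{d,\sqrt{d\log\kappa}\})$-competitive on sequences of any length. Conversely, for every $\kappa\ge d^{3/2}$, every algorithm has ratio $\Omega(\min\{d,\sqrt{d\log\kappa/\log d}\})$, even on ridge regression losses.

## 1 Introduction

Many learning and control systems must follow a changing environment while paying for each change they make. A regression model may be refitted as data arrive, with a penalty on the movement of its coefficients. A controller may trade tracking error against the effort of moving. In hindsight, the best trajectory solves a convex program. The question is how much is lost by choosing it one step at a time.

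In *convex function chasing*, also called smoothed online convex optimization, the learner starts at $x_0=0\in\mathbb R^d$. In round $t$ it sees a convex function $f_t:\mathbb R^d\to[0,\infty)$ and then picks $x_t$. Its cost is

$$
\mathrm{cost}_T(x)=\sum_{t=1}^T\big(f_t(x_t)+\|x_t-x_{t-1}\|\big). \tag{1}
$$

Let OPT be the minimum of (1) over all trajectories. An algorithm is $R$-competitive on a class of functions if its expected cost is at most $R\cdot\mathrm{OPT}$ on every finite sequence from the class. A function is *$\kappa$-conditioned* if it is $\alpha$-strongly convex and $\kappa\alpha$-smooth for some $\alpha>0$, which may change between rounds. We write $R(d,\kappa)$ for the infimum of the competitive ratios of randomized algorithms on this class.

One line of earlier work makes no assumption on the functions. Friedman and Linial (1993) introduced the problem for convex bodies and gave the lower bound $\sqrt d$. Bubeck et al. (2019) obtained a finite ratio in every dimension. Sellke (2020) and Argue et al. (2021) then proved the bound $O(\min\{d,\sqrt{d\log T}\})$, which on long sequences is $O(d)$.

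A second line removes the dimension by restricting the functions. Chen et al. (2018) did this for functions with linear growth. Argue et al. (2020) proved $R(d,\kappa)=O(\sqrt\kappa)$, gave a lower bound $\Omega(\kappa^{1/3})$ in dimension of order $\kappa^{2/3}$, and asked for the right dependence on $\kappa$. He et al. (2026) recently obtained optimal dimension-free ratios under quadratic growth.

Neither line determines $R(d,\kappa)$ when $\kappa$ is much larger than $d^{3/2}$, as it is for a lightly regularized model. No dimension-free bound can be of smaller order than $\kappa^{1/3}$. For $\kappa\ge d^3$, the results above therefore give only $\sqrt d\lesssim R(d,\kappa)\lesssim d$, and do not say whether conditioning helps at all. We prove that, for all $d\ge2$ and $\kappa\ge d^{3/2}$,

$$
\min\Big\{d,\sqrt{\frac{d\log\kappa}{\log d}}\Big\}\ \lesssim\ R(d,\kappa)\ \lesssim\ \min\big\{d,\sqrt{d\log\kappa}\big\}. \tag{2}
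$$

Thus polynomially conditioned functions can be chased with ratio $O(\sqrt{d\log d})$ for arbitrarily long. Conditioning continues to help until $\kappa$ is exponential in $d$.

The closest work is Sellke (2020). Our algorithm is his functional Steiner point, averaged over a smaller ball. The use of concentration on the sphere to bound its movement comes from Bubeck et al. (2020) and Sellke (2020), where it produces the factor $\sqrt{\log T}$. The new ingredient is an inequality, free of both $d$ and $T$, for the sum of the largest increments of the conjugate work function. This sum is analogous to the extended cost used for the $k$-server problem (Koutsoupias and Papadimitriou, 1995).

Our lower bound starts from the hypercube instance of Friedman and Linial (1993), as adapted by Argue et al. (2020), and amplifies it recursively. Recursions that gain from the fluctuations of a random walk are known for metrical task systems (Bartal et al., 2006; Bubeck et al., 2023). Here the construction must keep the losses convex and control their conditioning.

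Section 2 describes the algorithm and §3 states the results. Section 4 gives examples and §5 lists what remains open. The proofs are in §6, with standard tools collected in the Appendix.

### Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $e_j$ for the standard basis vectors. For a random variable $X$, $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. Logarithms are natural, and $\lesssim$ hides an absolute constant.

| Symbol | Meaning |
|---|---|
| $W_t$ | work function after round $t$ |
| $H_t(v)$ | offline optimum with tilt $v$ |
| $g_t$ | the increment $H_t-H_{t-1}$ |
| $\theta$ | uniform random point on the unit sphere |
| $V$ | uniform random point in the ball of radius $1/3$ |
| $\mu_t$ | average increment, $\mathbb E\,g_t(\theta/3)$ |
| $M_t$ | largest value of $g_t$ on the ball of radius $1/3$ |

## 2 Chasing via tilted offline problems

The work function is the least cost of serving the first $t$ rounds and then moving to $x$:

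$$
W_t(x)=\min_{y_1,\dots,y_t}\big\{\mathrm{cost}_t(y)+\|x-y_t\|\big\},\qquad W_0(x)=\|x\|.
$$

It is finite and convex, and $W_t(x)\ge\|x\|$. For $\|v\|<1$, define the tilted optimum

$$
H_t(v)=\min_{y_1,\dots,y_t}\big\{\mathrm{cost}_t(y)-\langle v,y_t\rangle\big\},\qquad H_0=0 .
$$

The function $H_t$ is finite and concave, and $H_T(0)=\mathrm{OPT}$. Since $\min_x\{\|x-y\|-\langle v,x\rangle\}=-\langle v,y\rangle$, we have

$$
\begin{aligned}
H_{t-1}(v)&=\min_x\{W_{t-1}(x)-\langle v,x\rangle\},\\
H_t(v)&=\min_x\{W_{t-1}(x)+f_t(x)-\langle v,x\rangle\}.
\end{aligned}\tag{3}
$$

Both minima are attained, because the objectives are at least $(1-\|v\|)\|x\|$.

### 2.1 The procedure

Let $y_t(v)$ attain the second minimum in (3). Then $-y_t(v)$ is a supergradient of $H_t$ at $v$, so $y_t(v)=-\nabla H_t(v)$ for almost every $v$. In round $t$ the algorithm plays

$$
x_t=\mathbb E\,y_t(V). \tag{4}
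$$

This is the average endpoint of the optimal trajectory under a random tilt. It is a deterministic function of $f_1,\dots,f_t$.

### 2.2 Choice of the radius

The rule (4) uses no knowledge of $\kappa$, the curvatures or the horizon. Sellke (2020) averages over the whole unit ball. We use radius $1/3$ because the analysis compares the tilts in that ball with tilts up to twice as long.

## 3 Theoretical results

We first outline the two arguments. The movement of (4) in round $t$ is at most of order $\mu_t\sqrt{d\log(M_t/\mu_t)}$, and the $\mu_t$ sum to at most OPT. We show that three particular tilted minimizers control the location of all the others. For a well-conditioned loss, they then control all the increments, which gives $\sum_tM_t\lesssim\kappa\,\mathrm{OPT}$. This enters the final bound only inside the logarithm.

For the lower bound, we build random regression problems in which an online learner gains nothing by leaving the origin. An offline trajectory nevertheless fits every observation while moving slowly. Each level of the construction uses $k$ new coordinates, adds order $\sqrt k$ to the ratio, and multiplies the condition number by a polynomial in $d$.

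### 3.1 Assumptions

**A1.** The function $f_t:\mathbb R^d\to[0,\infty)$ is convex.

This is assumed throughout. The next assumption has a parameter $K\ge1$.

**A2.** There is a point $x_t^*$ such that $f_t(x)\le Kf_t(y)$ whenever $\|x-x_t^*\|\le5\|y-x_t^*\|$.

Assumption A2 does not require smoothness. It holds with $K=5^q\kappa$ if, for some $q\ge1$ and $\gamma_t>0$,

$$
\gamma_t\|x-x_t^*\|^q\le f_t(x)-f_t(x_t^*)\le\kappa\gamma_t\|x-x_t^*\|^q\quad\text{for all }x. \tag{5}
$$

Indeed, for $x,y$ as in A2, we get $f_t(x)\le f_t(x_t^*)+5^q\kappa\gamma_t\|y-x_t^*\|^q\le5^q\kappa f_t(y)$. A $\kappa$-conditioned function satisfies (5) at its minimizer with $q=2$, so it satisfies A2 with $K=25\kappa$.

### 3.2 Competitive ratio of the procedure

The first lemma collects the basic properties of the functional Steiner point, due to Sellke (2020), for our radius.

**Lemma 1.** *We have $g_t\ge0$ and*

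$$
\sum_tf_t(x_t)\le\mathrm{OPT},\qquad \sum_t\mu_t\le\mathrm{OPT},\qquad x_t-x_{t-1}=-3d\,\mathbb E[g_t(\theta/3)\,\theta].
$$

For a finite convex function $F\ge\|\cdot\|$, put

$$
H_F(v)=\min_x\{F(x)-\langle v,x\rangle\},\qquad \Psi_F=\min_{\|w\|\le2/3}\{H_F(w)+H_F(-w)\}.
$$

A point attaining $H_F(v)$ is called a *$v$-minimizer* of $F$.

**Lemma 2.** *Let $w$ attain $\Psi_F$. Let $y^0,y^+,y^-$ be a $0$-minimizer, a $w$-minimizer and a $(-w)$-minimizer of $F$. If $\|v\|\le1/3$, then every $v$-minimizer $y$ satisfies*

$$
\|y-y^0\|\le2\|y^+-y^-\|.
$$

These three points correspond to the potential

$$
\Phi_t=H_t(0)+\min_{\|w\|\le2/3}\{H_t(w)+H_t(-w)\}.
$$

It is nondecreasing in $t$, and $\Phi_0=0$. Taking $w=0$ shows that $\Phi_T\le3\,\mathrm{OPT}$.

**Proposition 3.** *If $f_t$ satisfies A2, then $M_t\le K(\Phi_t-\Phi_{t-1})$.*

The proposition needs nothing beyond A1 in the other rounds. We can therefore allow some losses to be arbitrary.

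**Theorem 4.** *Suppose that all but at most $n$ of the functions $f_1,\dots,f_T$ satisfy A2. Then the algorithm (4) has*

$$
\mathrm{cost}_T(x)\le\Big(1+\min\big\{3d,\ \sqrt{18\,d\log(3K+2n)}\big\}\Big)\mathrm{OPT}.
$$

*In particular, $R(d,\kappa)\le1+\min\{3d,\sqrt{18\,d\log(75\kappa)}\}$ for all $d\ge1$ and $\kappa\ge1$.*

The choice $K=1$, $n=T$ recovers the known bound $O(\sqrt{d\log T})$. Theorem 4 shows that only the badly conditioned rounds need to be counted in it.

### 3.3 A nearly matching lower bound

A *$(\tau,\rho)$-design* is a random sequence of vectors $a_1,\dots,a_\tau$, taking finitely many values, with the following properties.

**D1.** We have $\|a_t\|\le1$ for all $t$, and $\mathbb E\sum_ta_t=0$.

**D2.** The predicted tail sums $z_t=\mathbb E\big[\sum_{s\ge t}a_s\mid a_1,\dots,a_t\big]$ satisfy $\|z_t\|\le1$.

**D3.** There are points $y_1,\dots,y_\tau$, depending on the whole sequence, with $\langle a_t,y_t\rangle=-1$ for all $t$. The length $\ell$ of the closed polygon $0,y_1,\dots,y_\tau,0$ satisfies $\|\ell\|_{L^2}\le\tau/\rho$.

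Optimality conditions for an objective of the form (1) can be written as bounds on tail sums of gradients (Kolar and Xing, 2010, Lemma 1). Property D2 asks for such a bound only in conditional expectation, which is enough to constrain an online learner.

**Lemma 5.** *Given a $(\tau,\rho)$-design and $0<\alpha\le16\rho/\tau^2$, let*

$$
f_t(x)=\tfrac12(1+\langle a_t,x\rangle)^2+\tfrac\alpha2\|x\|^2,\qquad t\in[\tau]. \tag{6}
$$

*These functions are $(1+1/\alpha)$-conditioned. Every online algorithm has expected cost at least $\tau/2$, whereas $\mathbb E\,\mathrm{OPT}\le3\tau/\rho$.*

The next result is the recursive step.

**Proposition 6.** *Let $k\ge1$ be an integer. Suppose there is a $(\tau,\rho)$-design in $\mathbb R^D$ with $\rho\ge\sqrt k/2$. Then there is a $(\tau',\rho+\sqrt k/768)$-design in $\mathbb R^{D+k}$ with $\tau'\le768\rho^2\tau$.*

With $m$ levels of about $d/m$ coordinates each, the ratio reaches order $\sqrt{dm}$ at condition number $d^{O(m)}$.

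**Theorem 7.** *For $d\ge2$ and $\kappa\ge d^{3/2}$,*

$$
R(d,\kappa)\ge2^{-15}\min\Big\{d,\sqrt{\frac{d\log\kappa}{\log d}}\Big\}.
$$

*The bound holds already for sequences of at most $\kappa$ functions of the form (6), with $\alpha=1/(\kappa-1)$.*

Theorems 4 and 7 give (2). They also describe the effect of the horizon: for sequences of length at most $T$, with $T\ge d^{3/2}$, the bounds (2) hold with $\kappa$ replaced by $\min\{\kappa,T\}$. Allowing an additive constant in the definition of the ratio changes nothing. Replacing each $f_t$ by $sf_t(\cdot/s)$ preserves $\kappa$ and scales all costs by $s$.

## 4 Examples

**Ridge regression.** Let $f_t(x)=\frac12(b_t-\langle a_t,x\rangle)^2+\frac\lambda2\|x\|^2$ with $\|a_t\|\le1$. Then (1) is a time-varying regression with an $\ell_2$ fusion penalty, and $\kappa=1+1/\lambda$. The functions (6) belong to this family. For $\lambda\le d^{-3/2}$, its optimal ratio is therefore $\min\{d,\sqrt{d\log(1/\lambda)}\}$ up to a factor $O(\sqrt{\log d})$. The upper bound also covers ridge-penalized logistic regression, where $\kappa\le1+1/(4\lambda)$.

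**Nonsmooth losses.** Suppose $f_t$ is $L_t$-Lipschitz and grows at least at linear rate $\gamma_t$ away from its minimizer, with $L_t/\gamma_t\le\kappa$. Then (5) holds with $q=1$, and the ratio is at most $1+\sqrt{18d\log(15\kappa)}$, however small the $\gamma_t$ are.

**Two scales of conditioning.** The table compares orders of magnitude for an unbounded horizon and a fixed exponent $b$.

| Condition number | Earlier lower | Earlier upper | Theorem 7 | Theorem 4 |
|---|---|---|---|---|
| $d^{\,b}$, $b\ge3$ | $\sqrt d$ | $d$ | $\sqrt d$ | $\sqrt{d\log d}$ |
| $\exp(d^{\,b})$, $0<b<1$ | $\sqrt d$ | $d$ | $d^{(1+b)/2}/\sqrt{\log d}$ | $d^{(1+b)/2}$ |

## 5 Conclusion

For every $\kappa\ge d^{3/2}$, we have determined the competitive ratio for chasing $\kappa$-conditioned functions up to a factor $O(\sqrt{\log d})$. In this range it grows like the square root of $\log\kappa$ until it saturates at order $d$. We have not removed the remaining factor, and we do not know which side of (2) is sharp. Our results concern the competitive ratio only. The cost of approximating the average (4) on very long sequences is left open.

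## 6 Proofs

### 6.1 Proof of Lemma 1

Inserting $y_t(v)$ into the first line of (3) gives $g_t(v)\ge f_t(y_t(v))\ge0$. By convexity of $f_t$ and concavity of $H_T$,

$$
\sum_tf_t(x_t)\le\sum_t\mathbb E f_t(y_t(V))\le\sum_t\mathbb E\,g_t(V)=\mathbb EH_T(V)\le H_T(0)=\mathrm{OPT}.
$$

Likewise, $\sum_t\mu_t=\mathbb EH_T(\theta/3)\le H_T(0)$. Finally, the identity (12) gives

$$
x_t=-\mathbb E\nabla H_t(V)=-3d\,\mathbb E[H_t(\theta/3)\theta].
$$

This also holds for $t=0$. Subtracting consecutive rounds proves the last claim. ∎

### 6.2 Proof of Lemma 2

Write $H=H_F$ and define

$$
G(u)=H(0)-\langle u,y^0\rangle-H(u).
$$

Since $H(u)\le F(y^0)-\langle u,y^0\rangle$ and $F(y^0)=H(0)$, the function $G$ is nonnegative. Since $F\ge H(0)$ everywhere,

$$
\Psi_F=F(y^+)+F(y^-)-\langle w,y^+-y^-\rangle\ge2H(0)-\tfrac23\|y^+-y^-\|.
$$

Hence, for $\|u\|\le2/3$,

$$
G(u)\le G(u)+G(-u)\le2H(0)-\Psi_F\le\tfrac23\|y^+-y^-\|. \tag{7}
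$$

Let $\|e\|\le1/3$. As $y$ is a $v$-minimizer, $H(v+e)\le F(y)-\langle v+e,y\rangle=H(v)-\langle e,y\rangle$. Therefore

$$
G(v+e)\ge G(v)+\langle e,y-y^0\rangle\ge\langle e,y-y^0\rangle .
$$

Apply (7) with $u=v+e$ and maximize over $e$. This gives $\frac13\|y-y^0\|\le\frac23\|y^+-y^-\|$. ∎

### 6.3 Proof of Proposition 3

Write $f=f_t$ and $x^*=x_t^*$. Fix $v$ with $\|v\|\le1/3$ and an integer $L\ge2$. For $0\le i\le L$, put

$$
F_i=W_{t-1}+\tfrac iLf,\qquad H^i=H_{F_i},\qquad \Phi^i=H^i(0)+\Psi_{F_i}.
$$

By (3), $H^0=H_{t-1}$ and $H^L=H_t$. The sequence $\Phi^i$ is nondecreasing and runs from $\Phi_{t-1}$ to $\Phi_t$.

If $y$ is a $u$-minimizer of $F_i$, then using $y$ as a candidate for $F_{i+1}$ and for $F_{i-1}$ gives

$$
H^{i+1}(u)-H^i(u)\le\frac{f(y)}L\le H^i(u)-H^{i-1}(u). \tag{8}
$$

The left inequality holds for $i<L$ and the right one for $i>0$.

Fix $1\le i\le L-1$, and take $w,y^0,y^+,y^-$ as in Lemma 2 for $F_i$. We have

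$$
\Psi_{F_i}=H^i(w)+H^i(-w),\qquad \Psi_{F_{i-1}}\le H^{i-1}(w)+H^{i-1}(-w).
$$

The right inequality of (8), at $u=0,w,-w$, therefore yields

$$
\Phi^i-\Phi^{i-1}\ge\frac{f(y^0)+f(y^+)+f(y^-)}L. \tag{9}
$$

Let $y$ be a $v$-minimizer of $F_i$. Let $\bar y$ be whichever of $y^0,y^+,y^-$ is farthest from $x^*$. By Lemma 2,

$$
\|y-x^*\|\le\|y^0-x^*\|+2\|y^+-x^*\|+2\|y^--x^*\|\le5\|\bar y-x^*\|.
$$

Assumption A2 gives $f(y)\le Kf(\bar y)$. Combining this with (9) and the left inequality of (8),

$$
H^{i+1}(v)-H^i(v)\le K(\Phi^i-\Phi^{i-1}),\qquad 1\le i\le L-1 .
$$

For $i=0$, let $y'$ be a $v$-minimizer of $W_{t-1}$, chosen independently of $L$. Then (8) gives $H^1(v)-H^0(v)\le f(y')/L$. Summing over $i$,

$$
g_t(v)\le\frac{f(y')}L+K(\Phi_t-\Phi_{t-1}).
$$

Let $L\to\infty$, and then take the supremum over $v$. ∎

### 6.4 Proof of Theorem 4

Let $y$ be the endpoint of an optimal trajectory, so that $\|y\|\le\mathrm{OPT}$. For $\|v\|\le1/3$ and every $t$,

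$$
g_t(v)\le H_T(v)\le\mathrm{OPT}-\langle v,y\rangle\le2\,\mathrm{OPT}.
$$

Use this bound in the exceptional rounds and Proposition 3 in the others. With $Q=3K+2n$, we obtain

$$
\sum_tM_t\le Q\cdot\mathrm{OPT}.
$$

Rounds with $\mu_t=0$ involve no movement, and we omit them. The inequality $\log r\le r-1$ at $r=M_t/(Q\mu_t)$ gives

$$
\sum_t\mu_t\log\frac{M_t}{\mu_t}\le(\log Q-1)\sum_t\mu_t+\frac1Q\sum_tM_t\le\mathrm{OPT}\cdot\log Q .
$$

The last step uses $\log Q\ge1$ and Lemma 1. By Lemma 1, Lemma 8 and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\sum_t\|x_t-x_{t-1}\|&\le\sqrt{18d}\,\sum_t\mu_t\sqrt{\log(M_t/\mu_t)}\\
&\le\sqrt{18d}\,\Big(\sum_t\mu_t\Big)^{1/2}\Big(\sum_t\mu_t\log\frac{M_t}{\mu_t}\Big)^{1/2}\\
&\le\sqrt{18d\log Q}\cdot\mathrm{OPT}.
\end{aligned}
$$

Lemma 1 also gives $\|x_t-x_{t-1}\|\le3d\mu_t$, so the total movement is at most $3d\cdot\mathrm{OPT}$. Adding $\sum_tf_t(x_t)\le\mathrm{OPT}$ completes the proof. ∎

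### 6.5 Proof of Lemma 5

The Hessian of $f_t$ is $a_ta_t^\top+\alpha I$, whose eigenvalues lie in $[\alpha,\alpha+1]$.

By conditioning on its internal randomness, we may assume that the algorithm is deterministic. Then $\Delta_t=x_t-x_{t-1}$ is a function of $a_1,\dots,a_t$. Summation by parts and D2 give

$$
\mathbb E\sum_t\langle a_t,x_t\rangle=\mathbb E\sum_t\Big\langle\sum_{s\ge t}a_s,\Delta_t\Big\rangle=\mathbb E\sum_t\langle z_t,\Delta_t\rangle\ge-\mathbb E\sum_t\|\Delta_t\|.
$$

Since $f_t(x)\ge\frac12+\langle a_t,x\rangle$, the expected cost is at least $\tau/2$.

The trajectory in D3 makes the first term of (6) vanish. It moves a distance at most $\ell$. Its points lie on a closed curve of length $\ell$ through the origin, so $\|y_t\|\le\ell/2$. Hence

$$
\mathbb E\,\mathrm{OPT}\le\mathbb E\ell+\frac{\alpha\tau}8\,\mathbb E\ell^2\le\frac\tau\rho+\frac{\alpha\tau^3}{8\rho^2}\le\frac{3\tau}\rho. \qquad∎
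$$

### 6.6 Proof of Proposition 6

Set

$$
h=\Big\lceil\frac{14\rho}{\sqrt k}\Big\rceil,\qquad N=kh^2,\qquad \eta=\frac1{\sqrt{24h}},\qquad \zeta=\sqrt{1+\eta^2},\qquad \sigma=\frac\tau\rho .
$$

Since $\rho\ge\sqrt k/2$, we have $h\le16\rho/\sqrt k$. The new design will have length $\tau'=3N\tau\le768\rho^2\tau$.

**The sequence.** Take $3N$ independent copies $(a^i_u)_{u\in[\tau]}$ of the given design, and call them blocks. Let $z^i_u$, $y^i_u$ and $\ell_i$ be the associated quantities from D2 and D3. The blocks with $N<i\le2N$ are the *middle* blocks.

Assign each middle block a fixed label $j(i)\in[k]$, using every label $h^2$ times. Give it also a uniform random sign $\varepsilon_i$, independent of everything else. Define $b_i\in\mathbb R^k$ by

$$
b_i=\frac\eta\tau\,\varepsilon_i\,e_{j(i)}\ \text{ for middle blocks},\qquad b_i=0\ \text{ otherwise}.
$$

At time $t=(i-1)\tau+u$, put $\tilde a_t=(a^i_u,b_i)\in\mathbb R^{D+k}$.

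**Tail sums.** We have $\|\tilde a_t\|\le\zeta$, and the sum of the $\tilde a_t$ over any whole block has mean zero. At position $u$ of block $i$, the vector $b_i$ is known, and all later blocks are independent of the history. The predicted tail sum is therefore

$$
\big(z^i_u,\ (\tau-u+1)\,b_i\big),
$$

which has norm at most $\zeta$. Thus $(\tilde a_t/\zeta)$ satisfies D1 and D2.

**The offline curve.** Let $S_j$ be the sum of the signs with label $j$. With $\operatorname{sgn}0=1$, define

$$
p=-\frac\tau\eta\sum_{j\in[k]}\operatorname{sgn}(S_j)\,e_j,\qquad \delta=\|p\|=\frac{\tau\sqrt k}\eta .
$$

For a middle block, let $s_i=1+\langle b_i,p\rangle=1-\varepsilon_i\operatorname{sgn}S_{j(i)}$. Then $s_i\in\{0,2\}$ and

$$
\sum_{N<i\le2N}s_i=N-\sum_{j\in[k]}|S_j|\ \in[0,N]. \tag{10}
$$

We build a closed curve in $\mathbb R^{D+k}$ from three pieces.

1. Concatenate the polygons of the first $N$ blocks. This is a closed curve in $\mathbb R^D$ of length $X_1=\sum_{i\le N}\ell_i$, which is positive because $y^i_u\ne0$. Give its point at arc length $r$ the second component $(r/X_1)p$. The lifted curve runs from $(0,0)$ to $(0,p)$. The two components are orthogonal, so its length is $\sqrt{X_1^2+\delta^2}$.
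2. In each middle block, keep the second component at $p$ and traverse the polygon of that block scaled by $s_i$. This piece starts and ends at $(0,p)$ and has length $X_2=\sum_{N<i\le2N}s_i\ell_i$.
3. Lift the last $N$ polygons as in the first piece, with the second component going from $p$ back to $0$. The length is $\sqrt{X_3^2+\delta^2}$, where $X_3=\sum_{i>2N}\ell_i$.

Let $\tilde y_t$ be the point of this curve that corresponds to $y^i_u$. Outside the middle blocks $b_i=0$, so $\langle\tilde a_t,\tilde y_t\rangle=-1$. In a middle block,

$$
\langle\tilde a_t,\tilde y_t\rangle=s_i\langle a^i_u,y^i_u\rangle+\langle b_i,p\rangle=-s_i+(s_i-1)=-1 .
$$

The curve visits the points $\tilde y_t$ in order. The polygon $0,\tilde y_1,\dots,\tilde y_{\tau'},0$ therefore has length

$$
\tilde\ell\le\sqrt{X_1^2+\delta^2}+X_2+\sqrt{X_3^2+\delta^2}. \tag{11}
$$

**The cost of the outer pieces.** Minkowski's inequality gives $\|X_1\|_{L^2},\|X_3\|_{L^2}\le N\sigma$. By the choice of $h$,

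$$
\frac{\delta^2}{N^2\sigma^2}=\frac{24\rho^2}{kh^3}\le\frac{24}{196\,h}\le\frac1{8h}.
$$

Each square root in (11) thus has $L^2$ norm at most

$$
\sqrt{N^2\sigma^2+\delta^2}\le N\sigma\Big(1+\frac1{16h}\Big).
$$

**The gain in the middle piece.** The signs are independent of the $\ell_i$. Conditionally on the signs, Minkowski's inequality gives $\mathbb E[X_2^2\mid\varepsilon]\le\sigma^2(\sum_is_i)^2$. Each $S_j$ is a sum of $h^2$ signs, so $\mathbb E|S_j|\ge h/2$ by (14). Using (10),

$$
\mathbb EX_2^2\le\sigma^2N\,\mathbb E\sum_is_i\le\sigma^2N\Big(N-\frac{kh}2\Big)=N^2\sigma^2\Big(1-\frac1{2h}\Big).
$$

Hence $\|X_2\|_{L^2}\le N\sigma\big(1-\frac1{4h}\big)$.

**Combining the bounds.** From (11),

$$
\|\tilde\ell\|_{L^2}\le N\sigma\Big(3+\frac1{8h}-\frac1{4h}\Big)=\frac{\tau'}\rho\Big(1-\frac1{24h}\Big).
$$

For the normalized sequence $(\tilde a_t/\zeta)$, use the points $\zeta\tilde y_t$. Since $\zeta\le1+\frac1{48h}$, their polygon has length with $L^2$ norm at most

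$$
\frac{\tau'}\rho\Big(1-\frac1{48h}\Big)\le\frac{\tau'}{\rho+\rho/(48h)}\le\frac{\tau'}{\rho+\sqrt k/768}.
$$

The last step uses $h\le16\rho/\sqrt k$. This proves D3. ∎

### 6.7 Proof of Theorem 7

Let $m_0$ be the largest positive integer with $d^{3/2}(14d)^{4(m_0-1)}\le\kappa$. Since $14d\le d^5$ for $d\ge2$, maximality gives $\kappa<d^{3/2+20m_0}\le d^{22m_0}$. Hence $m_0\ge\log\kappa/(22\log d)$. Put $m=\min\{d,m_0\}$ and $k=\lfloor d/m\rfloor\ge d/(2m)$.

For independent uniform signs $\varepsilon_1,\dots,\varepsilon_k$, the sequence $a_t=\varepsilon_te_t$ is a $(k,\sqrt k/2)$-design in $\mathbb R^k$. Indeed, $z_t=a_t$, and the constant choice $y_t=-\sum_j\varepsilon_je_j$ has $\ell=2\sqrt k$.

Apply Proposition 6 a total of $m-1$ times. This gives $(\tau_j,\rho_j)$-designs in $\mathbb R^{jk}$, for $j\in[m]$, with

$$
\rho_j=\sqrt k\Big(\frac12+\frac{j-1}{768}\Big).
$$

We have $\rho_j^2\le m^2k/4\le d^2/4$. Each step therefore multiplies the length by at most $192d^2\le(14d)^2$. Consequently,

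$$
\tau_m\le k(14d)^{2(m-1)}\le\kappa,\qquad \frac{\tau_m^2}{16\rho_m}\le\frac{k^{3/2}(14d)^{4(m-1)}}8\le\frac\kappa8\le\kappa-1 .
$$

Pad the last design with zero coordinates so that it lies in $\mathbb R^d$. By the second inequality, Lemma 5 applies with $\alpha=1/(\kappa-1)$ and produces $\kappa$-conditioned functions. An $R$-competitive algorithm must then satisfy $\tau_m/2\le3R\,\tau_m/\rho_m$. Thus

$$
R\ge\frac{\rho_m}6\ge\frac{m\sqrt k}{4608}\ge\frac{\sqrt{dm}}{4608\sqrt2}\ge\frac1{4608\sqrt{44}}\min\Big\{d,\sqrt{\frac{d\log\kappa}{\log d}}\Big\}.
$$

Finally, $4608\sqrt{44}<2^{15}$. ∎

## Appendix

### Technical results

The following is a form of the concentration estimate used by Bubeck et al. (2020) and Sellke (2020).

**Lemma 8.** *Let $g$ be a measurable function on the unit sphere with $0\le g\le M$ and $\mu=\mathbb Eg(\theta)>0$. Then*

$$
\|\mathbb E[g(\theta)\theta]\|\le\mu\sqrt{\frac{2\log(M/\mu)}d}.
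$$

*Proof.* Write $\mathbb E[g(\theta)\theta]=\mu bu$, with $b\ge0$ and $\|u\|=1$. Apply Jensen's inequality under the probability density $g/\mu$, and then (13). This gives

$$
e^{\lambda b}\le\mathbb E\Big[\frac{g(\theta)}\mu e^{\lambda\langle u,\theta\rangle}\Big]\le\frac M\mu e^{\lambda^2/(2d)}.
$$

Taking $\lambda=db$ yields $db^2/2\le\log(M/\mu)$. ∎

### Standard facts

A finite concave function $H$ on the open unit ball is Lipschitz on every smaller closed ball and is differentiable almost everywhere. The ball of radius $1/3$ has surface-to-volume ratio $3d$. The divergence theorem therefore gives

$$
\mathbb E\nabla H(V)=3d\,\mathbb E[H(\theta/3)\theta]. \tag{12}
$$

For a unit vector $u$, the odd moments of $\langle u,\theta\rangle$ vanish, and

$$
\mathbb E\langle u,\theta\rangle^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le\frac{(2j-1)!!}{d^j}.
$$

Summing the exponential series gives

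$$
\mathbb Ee^{\lambda\langle u,\theta\rangle}\le e^{\lambda^2/(2d)}. \tag{13}
$$

If $S$ is a sum of $n$ independent uniform signs, then $\mathbb ES^2=n$ and $\mathbb ES^4\le3n^2$. Hölder's inequality, in the form $\mathbb ES^2\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$, gives

$$
\mathbb E|S|\ge\sqrt{n/3}. \tag{14}
$$
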